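# A short proof of the minimax theorem for cut points in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boros, Hammer, Ibaraki and Kogan proved that, for positively oriented data with two numerical attributes, the minimum number of cut points in a consistent binarization equals the maximum number of pairwise independent pairs of observations. They deduced that a smallest binarization with a positive extension can be found in $O(N\log N)$ time for $N$ observations. We prove both statements by one scan of two sorted lists and a short induction. As a complement, we give two direct reductions proving their NP-hardness theorem for two and three attributes.

*Keywords:* Logical analysis of data; Binarization; Positive Boolean functions; Minimax theorem; Computational complexity

## 1. Introduction

### 1.1. Binarization with few cut points

The logical analysis of data explains a set of positive and negative observations by a Boolean function [5]. Numerical attributes must first be replaced by binary variables, each comparing one attribute with a *cut point*. With two attributes the cut points are vertical and horizontal lines, and one wants to separate the two classes with as few lines as possible.

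Boros, Hammer, Ibaraki and Kogan [1] studied this problem for six classes of Boolean functions. For unrestricted functions it is NP-hard already in the plane [1,2,3,4]. That version has a 2-approximation [3], a fixed-parameter algorithm [8] and an exact algorithm faster than enumeration [7], and it is polynomially solvable for points on a circle [9].

Our subject is the main structural result of [1], the minimax theorem for monotone planar data, together with the resulting algorithm (Theorems 16 and 18 there). The only earlier proof we know is the original one. It passes to critical pairs and extreme points, builds two sequences of corner points, and proves a lemma on comparable corner pairs. It then checks, region by region, the two sides of a staircase. This check branches on the comparability of the corner pairs, the parity of their number, and the relative lengths of the two sequences.

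We keep two ideas of [1]: the pairs are chosen greedily from the upper left to the lower right, and the cut points alternate between the attributes. The simplification comes from building *both* alternating sets of cut points together. Each set arises from the other by adding one line, so their correctness follows from a single induction. Critical pairs, extreme points, the comparability lemma and the staircase with its cases are then unnecessary.

### 1.2. An example

Let us list some positive observations from left to right, and some negative ones from top to bottom:

$$S^+:\ (2,6),\ (3,7),\ (4,3),\ (7,1);\qquad S^-:\ (1,5),\ (3,4),\ (2,3),\ (6,2).$$

In each round we record the first points $u$ and $v$ of the two lists. We then delete the leading positive points that lie above $v$, and the leading negative points that lie to the left of $u$. Table 1 shows the result.

Table 1. A run of the scan

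| Round | $u$ | $v$ | Deleted from $S^+$ | Deleted from $S^-$ |
|---|---|---|---|---|
| 1 | (2,6) | (1,5) | (2,6), (3,7) | (1,5) |
| 2 | (4,3) | (3,4) | none | (3,4), (2,3) |
| 3 | (4,3) | (6,2) | (4,3) | none |
| 4 | (7,1) | (6,2) | none | (6,2) |

No cut point separates two of the recorded pairs, so four cut points are necessary. One from each round is also sufficient: writing $A$ and $B$ for the attributes, we can take $B=5.5$, $A=3.5$, $B=2.5$ and $A=6.5$.

### 1.3. Outline of the paper

Section 2 fixes the terminology. Section 3 proves the minimax theorem and the time bound, with no assumption of general position and no appeal to outside results. Section 4, which is independent of Section 3, proves the NP-hardness theorem stated as Theorem 19 in [1].

## 2. Definitions and preliminaries

### 2.1. Cut points and pairs

A *data set* $(S^+,S^-)$ consists of two finite subsets of $\mathbb R^d$, the *positive* and the *negative* observations. The coordinates are called *attributes*. A *cut point* is a level $\alpha$ on an attribute $A$. Its *indicator variable* has the value 1 at $w$ if $w_A\ge\alpha$, and 0 otherwise.

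A *pair* always means an element $(u,v)$ of $S^+\times S^-$. A cut point $\alpha$ on $A$ *separates* this pair if

$$\min\{u_A,v_A\}<\alpha\le\max\{u_A,v_A\},\tag{1}$$

and *separates it positively* if $v_A<\alpha\le u_A$. Two pairs are *independent* if no cut point separates both. A set of cut points is *consistent* if every pair is separated by one of its members. The data set is *positively oriented* if no pair satisfies $u\le v$ componentwise.

### 2.2. Extensions

Given a set of cut points, let $x(w)$ be the vector of their indicator values at $w$. An *extension* is a Boolean function $f$ with $f(x(u))=1$ for all $u\in S^+$ and $f(x(v))=0$ for all $v\in S^-$. An extension exists exactly when the set is consistent. We write $\mathcal C_{\rm P}$ for the class of *positive* functions, those for which $x\le y$ implies $f(x)\le f(y)$. The following observation is standard [5].

**Lemma 1.** *A set of cut points admits an extension in $\mathcal C_{\rm P}$ if and only if it separates every pair positively.*

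**Proof.** A pair $(u,v)$ is separated positively exactly when $x(u)\not\le x(v)$, which monotonicity requires. If this holds for all pairs, put $f(x)=1$ exactly when $x\ge x(u)$ for some $u\in S^+$. This is a positive extension. □

For a class $\mathcal C$ of Boolean functions and a fixed dimension $d$, we consider the following problem.

**MIN-$d$CP($\mathcal C$)**
*Input:* A data set in $\mathbb R^d$ for which some set of cut points admits an extension in $\mathcal C$.
*Output:* A smallest such set of cut points.

By Lemma 1, the inputs for $\mathcal C_{\rm P}$ are precisely the positively oriented data sets.

## 3. Positively oriented data in the plane

Let the attributes be $A$ (horizontal) and $B$ (vertical).

**Theorem 2.** *For a positively oriented data set in the plane, the following numbers are equal:*

(i) *the maximum number of pairwise independent pairs;*

(ii) *the minimum size of a consistent set of cut points;*

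(iii) *the minimum size of a set of cut points admitting an extension in $\mathcal C_{\rm P}$.*

The proof uses the following scan. List $S^+$ by nondecreasing $A$ and $S^-$ by nonincreasing $B$, breaking ties arbitrarily. While both lists are nonempty, perform rounds $i=1,2,\dots$ as follows.

> **Round $i$.** Let $u^i$ and $v^i$ be the first points of the two lists.
> Delete points $u$ from the front of the positive list as long as $u_B>v^i_B$.
> Delete points $v$ from the front of the negative list as long as $v_A<u^i_A$.

Since $u^i\not\le v^i$, the round deletes at least one of $u^i$ and $v^i$. Hence the recorded pairs are distinct, and one of the lists is empty after some number $k\ge0$ of rounds.

**Lemma 3.** *The pairs $(u^1,v^1),\dots,(u^k,v^k)$ are pairwise independent.*

**Proof.** We claim that, for $1\le i<k$,

$$\max\{u^i_A,v^i_A\}\le\min\{u^{i+1}_A,v^{i+1}_A\}.\tag{2}$$

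We have $u^i_A\le u^{i+1}_A$ by the order of the list, and $u^i_A\le v^{i+1}_A$ because deletion stopped at $v^{i+1}$. This proves (2) if $v^i_A<u^i_A$. Otherwise $v^i$ is not deleted, so $v^{i+1}=v^i$. Moreover, deletion stopped at $u^{i+1}$, so $u^{i+1}_B\le v^i_B$, and positive orientation gives $v^i_A<u^{i+1}_A$. Thus (2) holds again.

By (1) and (2), no cut point on $A$ separates two of the pairs. The same holds for $B$, since the reflection $(w_A,w_B)\mapsto(-w_B,-w_A)$, combined with exchanging $S^+$ and $S^-$, preserves both positive orientation and the scan. □

Let $\varepsilon>0$ be smaller than every positive difference between two observed values of an attribute. Put $\alpha_i=u^i_A-\varepsilon$, a cut point on $A$, and $\beta_i=v^i_B+\varepsilon$, a cut point on $B$. Define sets of at most $i$ cut points by

$$X_0=Y_0=\emptyset,\qquad X_i=Y_{i-1}\cup\{\alpha_i\},\qquad Y_i=X_{i-1}\cup\{\beta_i\}.$$

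**Lemma 4.** *For $0\le i\le k$, the set $X_i$ positively separates every pair whose negative point is deleted in the first $i$ rounds, and $Y_i$ positively separates every pair whose positive point is deleted in the first $i$ rounds.*

**Proof.** We use induction on $i$, the case $i=0$ being vacuous. Let $(u,v)$ be a pair with $v$ deleted in round $j\le i$. If $u$ is deleted before round $i$, then $Y_{i-1}\subseteq X_i$ separates the pair positively. Otherwise $u$ is still listed when round $i$ begins, so

$$v_A<u^j_A\le u^i_A\le u_A,$$

and $\alpha_i$ separates the pair positively.

Likewise, let $u$ be deleted in round $j\le i$. Either $v$ is deleted before round $i$ and $X_{i-1}\subseteq Y_i$ applies, or $v_B\le v^i_B\le v^j_B<u_B$ and $\beta_i$ applies. □

**Proof of Theorem 2.** The definitions give (i) $\le$ (ii) $\le$ (iii), and Lemma 3 gives $k\le$ (i). After $k$ rounds, all negative points or all positive points have been deleted. By Lemma 4, $X_k$ or $Y_k$ therefore separates every pair positively, and Lemma 1 gives (iii) $\le k$. □

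**Theorem 5.** *The problem* MIN-2CP($\mathcal C_{\rm P}$) *is solvable in $O(N\log N)$ time, where $N=|S^+|+|S^-|$.*

**Proof.** Sorting produces the two lists and $\varepsilon$. The scan takes $O(N)$ time, since every round deletes a point. We output $X_k=\{\alpha_k,\beta_{k-1},\alpha_{k-2},\dots\}$ if the negative list is empty, and $Y_k=\{\beta_k,\alpha_{k-1},\beta_{k-2},\dots\}$ otherwise. The preceding proof shows that this set is optimal. □

## 4. NP-hard cases

Let $\mathcal C_{\rm ALL}$ be the class of all Boolean functions. A function is in $\mathcal C_{\rm QUAD}$ if it has a disjunctive normal form with at most two literals per term, and in $\mathcal C_{\rm HORN}$ if it has one with at most one complemented literal per term. It is in $\mathcal C_{\rm TH}$ if its true points are the binary solutions of one linear inequality.

Theorems 6 and 7 below together form Theorem 19 of [1]. Its proof, a reduction from MAX-2SAT that the authors describe as long and technical, is deferred there to the report [2], which we have not seen. Other proofs for $\mathcal C_{\rm ALL}$ appear in [3,4]. Forcing a cut point by a pair that differs in only one attribute is a common device (see, e.g., [9]).

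We use two known facts. First, computing the largest size $s(G)$ of a stable set in a 3-regular graph $G$ is NP-hard [6,10]. Second, computing the smallest size $\tau(H)$ of a vertex cover is NP-hard even if a proper 3-colouring of $H$ is given. Indeed, subdividing every edge of a graph twice raises $\tau$ by exactly the number of edges [11]. The result is properly coloured by giving colour 1 to the old vertices and colours 2 and 3 to the two new vertices of each edge.

### 4.1. Two attributes

**Theorem 6.** *The problem* MIN-2CP($\mathcal C$) *is NP-hard for each of $\mathcal C_{\rm ALL}$, $\mathcal C_{\rm HORN}$, $\mathcal C_{\rm TH}$ and $\mathcal C_{\rm QUAD}$.*

**Proof.** Let $G$ be 3-regular, with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. Give vertex $i$ the two *rows* $B=1-4i$ and $B=3-4i$. Give the *columns* $A=4j-3$ and $A=4j-1$ to the two ends of $e_j$, one to each. A *crossing* is a point where a row and a column of the same vertex meet. Define the data as follows.

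- $S^+$ consists of the crossings and the points $p_j=(4j,\,m-j+1)$ for $1\le j\le m$.
- $S^-$ consists of the points of $[0,4m]\times[-4n,0]$ with both coordinates even, and the points $q_j=(4j,\,m-j)$ for $0\le j\le m$.

We show that the optimum is $2m+4n-s(G)$ for all four classes. The data are integral, so we may take all levels in $\mathbb Z+\frac12$. Call a row or column at position $t$ *enclosed* if both levels $t\pm\frac12$ are used on its attribute.

Consider any consistent set of cut points. The pair $(p_j,q_j)$ forces the level $m-j+\frac12$ on $B$. The pair $(p_j,q_{j-1})$ forces a level on $A$ in the interval $J_j=(4j-4,4j)$. Every crossing has its row or its column enclosed, since otherwise it would not be separated from one of its four diagonal neighbours, all of which are negative.

Let $I$ be the set of vertices having a row that is not enclosed, and let $e(I)$ count the edges with both ends in $I$. At least $m+4(n-|I|)$ levels are used on $B$. All columns of vertices in $I$ are enclosed. Hence $J_j$ contains at least 1, 2 or 4 levels when $e_j$ has 0, 1 or 2 ends in $I$, respectively, and at least $m+3|I|+e(I)$ levels are used on $A$. The total is at least

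$$2m+4n-(|I|-e(I))\ \ge\ 2m+4n-s(G),$$

because removing one end of each edge inside $I$ leaves a stable set.

Conversely, let $I$ be a maximum stable set. Enclose the columns of its vertices and the rows of all other vertices. Add the $m$ forced levels on $B$, and one level on $A$ in each of the $m-3|I|$ intervals $J_j$ that have none yet. The number of cut points is

$$6|I|+4(n-|I|)+m+(m-3|I|)=2m+4n-s(G).$$

For an enclosed row or column $\ell$, let $x_\ell$ and $x'_\ell$ be the indicators of its lower and upper level. On the observations, $x_\ell\bar x'_\ell=x_\ell-x'_\ell$ equals 1 on $\ell$ and 0 elsewhere. The enclosed rows and columns contain every crossing and no negative point.

Let $y_j$ be the indicator of one chosen level in $J_j$, and $z_j$ that of the level $m-j+\frac12$ on $B$. At $p_i$ we have $y_j=1$ for $j\le i$ and $z_j=1$ for $j\ge i$. At a negative point every product $y_jz_j$ vanishes: $z_j=1$ holds only at the points $q_i$ with $i<j$, and there $y_j=0$. Consequently

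$$\bigvee_j y_jz_j\ \vee\ \bigvee_\ell x_\ell\bar x'_\ell$$

is an extension that is both quadratic and Horn, and

$$\sum_j(y_j+z_j)+(m+1)\sum_\ell(x_\ell-x'_\ell)\ \ge\ m+1$$

defines a threshold extension. □

### 4.2. Three attributes

**Theorem 7.** *The problem* MIN-3CP($\mathcal C_{\rm P}$) *is NP-hard.*

**Proof.** Let $H$ have vertices $1,\dots,n$ and a proper colouring $c$ whose colours are the three attributes. Let $L$ be the set of the $8n$ integers in $[-6n,6n]$ not divisible by 3. Define the data as follows.

- $S^-$ consists of the integer points of $[-6n,6n]^3$ with coordinate sum 0.
- $S^+$ consists of all permutations of $(t,-t,1)$ for $t\in L$, and one point $u^{ij}$ for each edge $ij$. This point has $3i$ in coordinate $c(i)$, $3j$ in coordinate $c(j)$, and $2-3i-3j$ in the remaining coordinate.

We show that the optimum is $24n+\tau(H)$. Here we may take all levels to be integers. Let $\gamma_i$ denote the cut point at level $3i$ on attribute $c(i)$.

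Lowering the coordinate $t$ of a permutation of $(t,-t,1)$ by one gives a negative point. Hence every consistent set uses all levels of $L$ on all three attributes. Lowering both coordinates $c(i)$ and $c(j)$ of $u^{ij}$ by one also gives a negative point, so the set contains $\gamma_i$ or $\gamma_j$. Its size is therefore at least $24n+\tau(H)$.

Conversely, take the $24n$ forced cut points, and $\gamma_i$ for each $i$ in a minimum vertex cover. For every $u\in S^+$ there is a point $u'\le u$ with positive coordinate sum, each of whose coordinates is a chosen level on its attribute. Indeed, $u'=u$ works unless $u=u^{ij}$ and one end of $ij$ is outside the cover. In that case we lower the coordinate of that end by one, leaving the sum 1.

Every $v\in S^-$ has coordinate sum 0, so $v_A<u'_A\le u_A$ for some attribute $A$. Thus every pair is separated positively, and Lemma 1 gives a positive extension. □

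**Remark.** In [1], admissible inputs are described through the *master* cut points. These lie between consecutive observed values of an attribute, one taken by a positive and the other by a negative observation. All the results above remain valid if only master cut points are allowed. Those constructed for Theorem 6 are already of this kind. For the other theorems, suppose that $\alpha$ on $A$ separates some pair positively. Let $p$ be the least value of $A$ on $S^+$ with $p\ge\alpha$, and let $q$ be the greatest value of $A$ on $S^-$ with $q<p$. The next observed value after $q$ is at most $p$ and is taken by a positive observation. The master cut point following $q$ therefore positively separates every pair that $\alpha$ positively separates.
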